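# Purely Private Density Estimation through Clipped Hellinger One Posterior Sampling: A Complete Class Theorem up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

One draw from a robust posterior can serve as a differentially private estimate. Existing proposals restrict the likelihood and leave open how much accuracy is lost by using a posterior at all. We answer this for estimating a distribution from i.i.d. data under $(\epsilon,0)$-differential privacy with $\epsilon\le1$. Error is measured in a clipped Hellinger distance, which is the Hellinger distance when $\epsilon=1$.

We define a posterior, CH-Bayes, that is private for every dominated model and every prior. For each private estimator we then construct a prior under which one CH-Bayes draw, from a constant multiple of the sample size, matches that estimator at every data distribution simultaneously, up to a constant factor and an additive $O(n^{-1/2})$.

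The same tools determine the private minimax sample complexity of every dominated model, up to absolute constants in sample size and accuracy. It is given by Le Cam's local entropy formula, which can fail without privacy. They also determine, up to absolute constants, the sample complexity of privately identifying one of any finite number of hypotheses. The constants are large, and we give no efficient sampler for general models.

## 1 Introduction

A data holder has records $D=(D_1,\dots,D_n)$, each consisting of features $x_i$ and a response $y_i$. The holder wishes to publish a fitted model $f(y;x,\tilde\theta)$ while protecting every record.

**Definition 1** (Pure differential privacy [14]). A randomised estimator $M$ is $(\epsilon,0)$-DP if $\Pr(M(D)\in A)\le e^\epsilon\Pr(M(D')\in A)$ for every measurable $A$ and all $D,D'$ that differ in one record.

One posterior sampling (OPS) publishes a single draw from a posterior distribution. This is private when the log-likelihood is bounded [26]. Jewson, Ghalebikesabi and Holmes [21] replaced the log-likelihood by the $\beta$-divergence loss, so that a bounded density is enough. Their method, $\beta$D-Bayes, is consistent and asymptotically normal in regular models. They present OPS as a general-purpose route to private estimation, and suggest examining other divergences.

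This raises two questions. Which divergence should a private posterior use? And can posterior sampling compete with estimators designed for one problem at a time?

For estimating the data distribution, we show that a single updating rule competes with all private estimators, up to constants. Only the prior has to change. This is an approximate private counterpart of Wald's complete class theorem [25].

**Contributions.** Throughout, $0<\epsilon\le1$, the data are i.i.d., and the model is dominated. Error is measured in the distance $d_\epsilon$ of Definition 2.

- We introduce CH-Bayes. It is $(\epsilon,0)$-DP with no bound on the density, features or parameters (Theorem 1). Its finite-sample error is controlled by prior mass alone, including under misspecification (Theorem 2).
- Every $(\epsilon,0)$-DP estimator is matched by CH-Bayes under one prior, at all data distributions at once (Theorem 3). The cost is a constant factor in sample size and error, plus $O(n^{-1/2})$. In regression, this prior may depend on the feature distribution.
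- Local entropy in $d_\epsilon$ gives the private minimax sample complexity of every model, up to absolute constants in sample size and accuracy (Theorem 4). For $\epsilon=1$ this is a statement about Hellinger loss.
- We find the sample complexity of private testing between any finite number of simple hypotheses, up to absolute constants (Theorem 5). To our knowledge, such a formula for arbitrary distributions was known only for two hypotheses [13].

## 2 Background and related work

**DP via one posterior sampling.** OPS is an instance of the exponential mechanism [24]. Its privacy has been studied under bounded log-likelihoods [26] and bounded densities [21], and recently through Rényi divergences [28]. Foulds et al. [16] and Awan et al. [4] showed that the usual forms of OPS lose asymptotic efficiency. These works analyse given families of posteriors. They do not compare them with every private estimator in an arbitrary model.

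**Private selection and testing.** Bun et al. [12] select among $N$ candidate distributions, to total variation accuracy $\alpha$, from $O(\alpha^{-2}\log N+(\alpha\epsilon)^{-1}\log N)$ records. Packing arguments [1, 18] address the second term, but the first is necessary only for some classes. Canonne et al. [13] settled the case of two simple hypotheses with a clamped likelihood ratio test, related to Huber's robust test [20]. General reductions connect private and robust estimation [3, 19], and Asi et al. [2] obtain instance-optimal mechanisms up to logarithmic factors.

Beimel, Nissim and Stemmer [10] characterise pure private PAC learning. They obtain a distribution over hypotheses by running the learner on a dummy data set. Our converse also extracts a prior from an algorithm, but needs a stationary distribution in order to preserve local rates.

**Estimators and posteriors built from tests.** Le Cam [23] and Birgé [11] bounded Hellinger risk from above by local entropy. Matching lower bounds need further assumptions, such as comparability of Hellinger and Kullback–Leibler distances [27]. The classical posterior contraction theorem uses both a prior mass condition and a testing condition [17].

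Our construction borrows from three later works:

- Baraud and Birgé [7, 8] introduced the bounded score that we clip, and the $\rho$-posterior.
- Baraud [6] showed that posteriors built from robust tests concentrate under conditions on prior mass alone.
- Khribch and Alquier [22] replaced the supremum in the $\rho$-posterior by a soft maximum, as we do.

The new ingredients are a test adapted to the privacy level, which remains valid away from the two hypotheses, and the converse results of Section 4.

## 3 Clipped Hellinger one-posterior sampling

Features and responses take values in standard Borel spaces. A *model* is a jointly measurable family of probability densities $f(y;x,\theta)$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure $\mu$ on the responses. The records are i.i.d. from an arbitrary law $G$, with feature distribution $\nu$. We write $F_\theta$ for the law with feature distribution $\nu$ and conditional density $f(\cdot;x,\theta)$. Density estimation is the case without features.

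**The distance.** For laws $P,Q$ with densities $p,q$, let $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\|P-Q\|_1=\int|p-q|$.

**Definition 2** (Clipped Hellinger distance).
$$
d_\epsilon^2(P,Q)=\int\min\big\{(\sqrt p-\sqrt q)^2,\ \epsilon|p-q|\big\}.
$$

Where the two densities are close, this counts the usual statistical information. Where they differ by a large factor, it counts only $\epsilon$ per unit of mass, reflecting the limit that privacy places on each record.

**Lemma 1** (Properties of the distance). The function $d_\epsilon$ is a metric, $d_1=h$, and
$$
\epsilon h^2\le d_\epsilon^2\le\min\{h^2,\ \epsilon\|P-Q\|_1\},\qquad
\|P-Q\|_1\le2d_\epsilon+d_\epsilon^2/\epsilon .
$$

We abbreviate $d=d_\epsilon$ and $d(G,\theta)=d(G,F_\theta)$, and put $B(G,r)=\{\theta:d(G,\theta)\le r\}$.

**The posterior.** For a pair $\theta,\theta'$, write $f=f(y;x,\theta)$ and $f'=f(y;x,\theta')$. Define
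$$
\psi=\left[\frac{\sqrt{f'}-\sqrt f}{\sqrt{f'}+\sqrt f}\right]_{-\epsilon}^{\epsilon},
\qquad
c(x)=\frac12\int(f+f')\,\psi\,d\mu(y),
$$
where the brackets denote clipping to $[-\epsilon,\epsilon]$ and $0/0=0$. The evidence for $\theta'$ against $\theta$ is
$$
T_D(\theta,\theta')=\frac1{40}\sum_{i=1}^n\{\psi(x_i,y_i)-c(x_i)\}.
$$
It satisfies $T_D(\theta',\theta)=-T_D(\theta,\theta')$. Given a proper prior $\pi$, the *CH-Bayes posterior* is
$$
\pi^\epsilon(d\theta\mid D)\propto\frac{\pi(d\theta)}{Z_D(\theta)},
\qquad
Z_D(\theta)=\int e^{T_D(\theta,\theta')}\pi(d\theta'). \tag{1}
$$

If $T_D$ were the log-likelihood ratio, (1) would be exactly Bayes' rule. Clipping bounds the influence of each record, and the centring term removes the bias that clipping creates. Unlike the $\beta$D loss, $\log Z_D$ is generally not a sum over records. The update does not require knowledge of $\nu$.

**Lemma 2** (Exponential bound for the test). For every $G,\theta,\theta'$,
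$$
\mathbb E\,e^{T_D(\theta,\theta')}\le
\exp\left\{\frac{n\,d^2(G,\theta)}7-\frac{n\,d^2(G,\theta')}{640}\right\}.
$$

**Privacy and accuracy.** When $\pi(B(G,r))>0$, define the *prior mass ratio*
$$
K_n(G,r)=\frac{\int\exp\{-n\,d^2(G,\theta)/1280\}\,\pi(d\theta)}{\pi(B(G,r))}.
$$
It is at most $1/\pi(B(G,r))$. It can be much smaller, because distant parameters contribute little to the numerator.

**Theorem 1** (Differential privacy of CH-Bayes). For every model and every proper prior, one draw $\tilde\theta$ from (1) is $(\epsilon,0)$-DP.

**Theorem 2** (Concentration of CH-Bayes). For every $G$, every $r\ge0$ with $\pi(B(G,r))>0$, and every $R>0$,
$$
\Pr\{d(G,\tilde\theta)\ge R\}\le K_n(G,r)\exp\left\{\frac{nr^2}7-\frac{nR^2}{2560}\right\}. \tag{2}
$$
In particular, for every $\xi>0$, with probability at least $1-e^{-\xi}$,
$$
d^2(G,\tilde\theta)\le400r^2+\frac{2560\{\log K_n(G,r)+\xi\}}n. \tag{3}
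$$

These probabilities are over both the data and the draw.

**Example 1** (Neural network classification and regression). Consider logistic classification, or Gaussian regression with unit variance, with predictor $m(x,\theta)$ and $\theta\in[-1,1]^p$. Suppose that
$$
|m(x,\theta)-m(x,\theta')|\le\Lambda(x)\|\theta-\theta'\|_\infty,
\qquad \int\Lambda(x)^2d\nu\le L^2,\quad L\ge1.
$$
This holds for a ReLU network whose features have finite second moments. It gives $h(F_\theta,F_{\theta'})\le L\|\theta-\theta'\|_\infty$.

If $G$ belongs to the model and the prior is uniform, then $\pi(B(G,1/n))\ge(2nL)^{-p}$. Put $v=p\log(2nL)+\xi$. By (3) and Lemma 1, with probability at least $1-e^{-\xi}$,
$$
\|G-F_{\tilde\theta}\|_1=O\big(\sqrt{v/n}+v/(n\epsilon)\big).
$$
Neither identifiability nor a non-singular Hessian is needed.

**Example 2** (Adaptive nonparametric estimation). Let $\mathcal F_1,\mathcal F_2,\dots$ be subsets of the model. Suppose that, for $\alpha\le1$, the set $\mathcal F_k$ is covered by $\exp(A_k\alpha^{-\kappa_k})$ Hellinger balls of radius $\alpha$ centred in the model, with $\kappa_k>0$. Give prior weight proportional to $k^{-2}j^{-2}$ to the uniform distribution on the centres for $\mathcal F_k$ at radius $2^{-j}$, $j\ge1$.

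For $G\in\mathcal F_k$, apply (3) with $r^2=\min\{\alpha^2,2\epsilon\alpha\}$ and $\alpha$ dyadic. Then $\log K_n=O(\alpha^{-\kappa_k})$. Balancing the two terms gives, with probability at least $0.9$,
$$
\|G-F_{\tilde\theta}\|_1=O\big(n^{-1/(2+\kappa_k)}+(n\epsilon)^{-1/(1+\kappa_k)}\big),
$$
with a constant depending on the class. The prior does not depend on $n$, $\epsilon$ or the class containing $G$, and there is no logarithmic cost for adaptation.

## 4 Extending the comparison to all private estimators

In this section the feature distribution $\nu$ is fixed. For an estimator $M$ using $m$ records, let $M_P$ denote its output law when the records are i.i.d. from $P$.

**A constraint on every private estimator.** The distance that governs CH-Bayes also limits how quickly any private output can respond to a change of distribution.

**Lemma 3** (Change of distribution). If $M$ is $(\epsilon,0)$-DP, then for all laws $P,Q$ and measurable $A$,
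$$
M_Q(A)\ge M_P(A)^4\exp\{-128\,m\,d^2(P,Q)\}.
$$

The proof combines a coupling with a change of measure, as does the two-hypothesis lower bound in [13]. The multiplicative form lets us integrate over $Q$.

**The prior of an estimator.** Let $M$ take values in $\Theta$. Starting at $\theta$, simulate $m$ records from $F_\theta$ and apply $M$ to obtain a new parameter. Pure privacy implies that this Markov chain has a stationary distribution $\pi_M$. No sensitive data enter its definition. A related chain, built from a posterior rather than a private estimator, appears in Eaton's theory of admissibility [15].

**Theorem 3** (Complete class theorem, up to constants). Fix a model, a feature distribution $\nu$, and $\epsilon\in(0,1]$. Let $M$ be any $(\epsilon,0)$-DP estimator with values in $\Theta$ that uses $m\ge1$ records. Let $n\ge C_0m$, where $C_0=163840$.

The single prior $\pi_M$ has the following properties for every $G$ with feature distribution $\nu$, and every $r\ge0$ such that $\omega:=M_G(B(G,r))>0$.

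1. Its prior mass ratio satisfies $K_n(G,r)\le\omega^{-4}$.
2. For every $\xi>0$, a CH-Bayes draw from $n$ records satisfies, with probability at least $1-e^{-\xi}$,
$$
d^2(G,\tilde\theta)\le400r^2+u,
\qquad u=\frac{2560\{4\log(1/\omega)+\xi\}}n. \tag{4}
$$

An estimator that returns densities outside the model is covered by enlarging the model to contain them.

Part 1 is a converse to Theorem 2. If any private estimator attains a given accuracy at each distribution, then one prior satisfies all the corresponding mass conditions. The accuracy may vary arbitrarily with $G$, so the comparison preserves adaptive rates and unusually fast local rates, down to order $n^{-1/2}$.

**Corollary 1** (Hellinger and total variation losses). In the setting of Theorem 3, suppose that $h(G,F_{M(D)})\le\alpha$ with probability at least $\omega>0$. Then, with probability at least $1-e^{-\xi}$,
$$
h^2(G,F_{\tilde\theta})\le\frac{400\alpha^2+u}{\epsilon},
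\qquad
\|G-F_{\tilde\theta}\|_1\le840\alpha+2\sqrt u+\frac u\epsilon .
$$
If $\alpha\ge\epsilon$, the second bound also holds when the hypothesis is weakened to $\|G-F_{M(D)}\|_1\le\alpha$.

In models where $h$ is bounded by a multiple of the $L^1$ distance, the second bound gives a Hellinger comparison for $G$ in the model, with a multiplier of $\alpha$ that does not depend on $\epsilon$.

**Corollary 2** (Aggregation and robustness). In the setting of Theorem 3:

1. Let $M_1,M_2,\dots$ be $(\epsilon,0)$-DP estimators on $m$ records, with positive weights $w_k$ summing to one. Under one prior, (4) holds for each $k$, with $\omega$ replaced by $w_k(M_k)_G(B(G,r))$.
2. Let $n\ge2C_0m$. Suppose the records come from $G'$, with feature distribution $\nu$ and $d(G,G')\le\eta$. Under the prior $\pi_M$, with probability at least $1-e^{-\xi}$,
$$
d^2(G',\tilde\theta)\le400(r+\eta)^2+2\eta^2+u.
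$$

**The minimax sample complexity.** Let $N(s)$ be the supremum of the sizes of sets of model distributions that have pairwise distances greater than $s$ and lie within distance $4s$ of some model distribution. Put
$$
\Gamma(r)=\sup_{s\ge r}\frac{\log N(s)}{s^2}.
$$
Let $n^*(r)$ be the least $n\ge0$ for which some $(\epsilon,0)$-DP estimator $\hat F$ satisfies $d(F_\theta,\hat F)\le r$ with probability at least $0.9$ under every $F_\theta$. The estimate may lie outside the model.

**Theorem 4** (Local entropy gives the private sample complexity). For every model, fixed $\nu$, $\epsilon\in(0,1]$ and $r>0$,
$$
\frac{\Gamma(2r)}{7000}\le n^*(r)\le\lceil24000\,\Gamma(r/30)\rceil .
$$
When the upper bound is finite, it is attained by CH-Bayes with a uniform prior on a maximal $r/30$-separated subset of the model.

Privacy is essential to the lower bound. For $N$ distinct point masses and $\epsilon=1$, we have $\Gamma(1)=\log N$, although one record identifies the distribution without privacy.

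**Example 3** (Regular models). Let $\Theta$ be a ball in $\mathbb R^p$, and suppose that both $h$ and the $L^1$ distance are within constant factors of $|\theta-\theta'|$. Lemma 1 gives
$$
d^2(F_\theta,F_{\theta'})\asymp\min\{|\theta-\theta'|^2,\ \epsilon|\theta-\theta'|\}.
$$
A volume bound gives $\log N(s)=O(p)$. Hence $O(p/\alpha^2+p/(\alpha\epsilon))$ records suffice for parameter accuracy $\alpha$.

For a Bernoulli parameter in $[1/4,3/4]$, the error is therefore $O(n^{-1/2}+(n\epsilon)^{-1})$. By comparison, the calibration in [21] takes $\beta=1+2/\epsilon$. The expected $\beta$D loss then has Hessian $2^{2-2/\epsilon}$ at $\theta=1/2$. Proposition 1 of [21] gives that method an asymptotic variance of at least $2^{2/\epsilon-2}/n$.

**Testing many hypotheses.** For exact identification, no choice of loss is involved.

**Theorem 5** (Private multiple hypothesis testing). Let $F_1,\dots,F_N$ be distinct distributions, $N\ge2$, and let $\epsilon\in(0,1]$ and $\gamma\in(0,0.1]$. For each $j$, order the distances from $F_j$ to all $N$ distributions as $0=d_{j,1}<d_{j,2}\le\dots\le d_{j,N}$. Put
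$$
\Gamma_\gamma=\max_j\max_{2\le k\le N}\frac{\log(k/\gamma)}{d_{j,k}^2}.
$$
The least sample size $n^*$ at which an $(\epsilon,0)$-DP test identifies every $F_j$ with error probability at most $\gamma$ satisfies
$$
\Gamma_\gamma/256\le n^*\le\lceil2560\,\Gamma_\gamma\rceil .
$$
CH-Bayes with the uniform prior attains the upper bound.

## 5 Discussion

Up to constants, designing a purely private estimator of a distribution in $d_\epsilon$ amounts to choosing a prior. One updating rule suffices for all dominated models, and the prior mass condition that guarantees its accuracy is also necessary.

The results have several limits. We have not optimised the constants, and we make no claim of asymptotic efficiency. For small $\epsilon$, the general characterisation is in $d_\epsilon$. Corollary 1 transfers it to standard losses, but does not characterise those losses in every model. Estimating a single functional can be much easier than estimating the distribution and is not covered. The converse results require $\delta=0$ and, in regression, a fixed feature distribution.

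Finally, as in [21], the privacy guarantee concerns an exact draw. On a finite model of size $N$, computing (1) takes $O(nN^2)$ evaluations of the centred score. Efficient implementation in large continuous models remains open.

## A Definitions and proofs

For $a,b\ge0$, put
$$
\varphi(a,b)=\min\big\{|a-b|,\ \sqrt{\epsilon|a^2-b^2|}\big\}.
$$
Then $d(P,Q)=\|\varphi(\sqrt p,\sqrt q)\|_2$. By homogeneity, this does not depend on the dominating measure.

### A.1 Proof of Lemma 1

Where the second term defining $\varphi$ is the smaller, $|a-b|>\epsilon(a+b)$. That term is then at least $\epsilon(a+b)$, and its derivative in $b$ has modulus
$$
\frac{\epsilon b}{\sqrt{\epsilon|a^2-b^2|}}\le1 .
$$
Thus $\varphi$ is 1-Lipschitz in each argument.

This gives $\varphi(a,c)\le\varphi(a,b)+\varphi(b,c)$ whenever either term on the right equals the absolute difference of its arguments. Otherwise the inequality follows from subadditivity of the square root. Minkowski's inequality now gives the triangle inequality for $d$. Symmetry and definiteness are clear.

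Since $(\sqrt p-\sqrt q)^2\le|p-q|$, we have $d_1=h$ and $\epsilon h^2\le d^2$. The upper bounds on $d^2$ follow from its definition.

On the set where the minimum in Definition 2 equals $\epsilon|p-q|$, the integral of $|p-q|$ is at most $d^2/\epsilon$. On the complement, Cauchy–Schwarz bounds it by $d\,\|\sqrt p+\sqrt q\|_2\le2d$. ∎

### A.2 Proof of Lemma 2

Let $g,q,q'$ be the densities of $G,F_\theta,F_{\theta'}$ with respect to $G+\nu\otimes\mu$. Put
$$
a=d(G,\theta),\qquad a'=d(G,\theta'),\qquad\Delta=d(F_\theta,F_{\theta'}).
$$
Where $q+q'>0$, the function $\psi$ is the clipped value of $(\sqrt{q'}-\sqrt q)/(\sqrt{q'}+\sqrt q)$. Consequently, almost everywhere,
$$
(q'-q)\psi=\varphi(\sqrt q,\sqrt{q'})^2,
\qquad
(q+q')\psi^2\le(\sqrt q+\sqrt{q'})^2\psi^2\le(q'-q)\psi .
$$
Integrating gives
$$
\int(q'-q)\psi=\Delta^2,\qquad\int(q+q')\psi^2\le\Delta^2. \tag{5}
$$

Write $\varphi_0=\varphi(\sqrt g,\sqrt q)$. If $\varphi_0^2=\epsilon|g-q|$, then $|g-q||\psi|\le\varphi_0^2$. Otherwise $\varphi_0=|\sqrt g-\sqrt q|$, and $|g-q|\le\varphi_0(\varphi_0+2\sqrt q)$. As $|\psi|\le1$, both cases give
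$$
|g-q||\psi|\le\varphi_0^2+2\varphi_0\sqrt q\,|\psi| .
$$
By Cauchy–Schwarz and (5),
$$
\int|g-q||\psi|\le a^2+2a\Delta. \tag{6}
$$

The three laws have the same feature distribution. Hence $\mathbb E_Gc=\frac12\int(q+q')\psi$, and Jensen's inequality with (5) gives $\mathbb E_Gc^2\le\Delta^2/2$. It follows that
$$
\mathbb E_G(\psi-c)=\int(g-q)\psi-\frac{\Delta^2}2
\le a^2+2a\Delta-\frac{\Delta^2}2
\le5a^2-\frac{\Delta^2}4 .
$$
Also, (5) and (6) give $\mathbb E_G\psi^2\le(a+\Delta)^2$, so
$$
\mathbb E_G(\psi-c)^2\le2(a+\Delta)^2+\Delta^2\le4a^2+5\Delta^2 .
$$

Let $Y=(\psi-c)/40$, so that $|Y|\le1$ and $e^Y\le1+Y+Y^2$. The triangle inequality gives $\Delta^2\ge a'^2/2-a^2$. Therefore
$$
\log\mathbb E_Ge^Y
\le\frac1{40}\left(5.1a^2-\frac{\Delta^2}8\right)
\le\frac{a^2}7-\frac{a'^2}{640}.
$$
Independence of the records completes the proof. ∎

### A.3 Proof of Theorem 1

We have $|\psi-c|\le2\epsilon$. Thus $T_D$ is bounded and (1) is well defined.

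Replacing one record changes $T_D(\theta,\theta')$ by at most $\epsilon/10$, uniformly in both parameters. It therefore changes $Z_D(\theta)$, and the normalising constant of (1), by a factor between $e^{-\epsilon/10}$ and $e^{\epsilon/10}$. The posterior density changes by a factor of at most $e^{\epsilon/5}\le e^\epsilon$. ∎

### A.4 Proof of Theorem 2

Write $B=B(G,r)$, $b=\pi(B)$, $K=K_n(G,r)$ and $A=\{\theta:d(G,\theta)\ge R\}$. Define
$$
U=\int_AZ_D(\theta)^{-1}\pi(d\theta),
\qquad
V=b^{-2}\int_BZ_D(\theta)\,\pi(d\theta).
$$
By Cauchy–Schwarz, $\int Z_D^{-1}d\pi\ge1/V$. Hence
$$
\pi^\epsilon(A\mid D)\le\min\{1,UV\}\le\sqrt{UV}.
$$

Lemma 2 gives
$$
\mathbb EV\le b^{-1}e^{nr^2/7}\int e^{-nd^2(G,\theta')/640}\pi(d\theta')\le Ke^{nr^2/7}.
$$
A second application of Cauchy–Schwarz, with the antisymmetry of $T_D$, gives
$$
Z_D(\theta)^{-1}\le b^{-2}\int_Be^{T_D(\theta',\theta)}\pi(d\theta').
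$$
Applying Lemma 2 again,
$$
\mathbb EU\le b^{-1}e^{nr^2/7}\int_Ae^{-nd^2(G,\theta)/640}\pi(d\theta)
\le Ke^{nr^2/7-nR^2/1280}.
$$
The bound $\mathbb E\sqrt{UV}\le\sqrt{\mathbb EU\,\mathbb EV}$ proves (2).

For (3), take $R^2$ equal to its right-hand side and use $400/2560>1/7$. This choice is positive because $\log K\ge-nr^2/1280$. ∎

### A.5 Proof of Lemma 3

Let $p,q$ be densities of $P,Q$. Let $\tilde p$ be $p$ clipped pointwise to $[(1-\epsilon/2)q,\ (1+\epsilon/2)q]$. We first show that
$$
\frac{(\tilde p-q)^2}q+\epsilon|p-\tilde p|\le10\,\varphi(\sqrt p,\sqrt q)^2, \tag{7}
$$
with $0/0=0$. This is immediate where $q=0$.

If $|p-q|\le\epsilon q/2$, the left side is $(p-q)^2/q$. This is at most $\epsilon|p-q|/2$. It is also at most $5(\sqrt p-\sqrt q)^2$, because $(1+\sqrt{3/2})^2<5$.

If $|p-q|>\epsilon q/2$, the left side is at most $\epsilon|\tilde p-q|+\epsilon|p-\tilde p|=\epsilon|p-q|$. The ratio $|\sqrt p-\sqrt q|/(\sqrt p+\sqrt q)$ increases as $p/q$ moves away from one, and is at least $\epsilon/10$ at $p/q=1\pm\epsilon/2$. Thus $\epsilon|p-q|\le10(\sqrt p-\sqrt q)^2$. This proves (7).

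Let $z=\int\tilde p\ge1/2$, and let $S$ have density $\tilde p/z$. Since $|1-z|\le\int|p-\tilde p|$,
$$
\tau:=\tfrac12\|P-S\|_1\le\int|p-\tilde p|,
\qquad
\chi^2(S\|Q)=\frac{\operatorname{Var}_Q(\tilde p/q)}{z^2}\le4\int\frac{(\tilde p-q)^2}q. \tag{8}
$$

Couple $D\sim P^m$ and $D'\sim S^m$ optimally and independently in each coordinate. The number $J$ of differing records is binomial with parameters $m$ and $\tau$. Put $a(D)=\Pr(M(D)\in A\mid D)\in[0,1]$. Privacy, applied $J$ times, gives $a(D)\le e^{\epsilon J}a(D')$. By Cauchy–Schwarz,
$$
M_P(A)^2\le\mathbb Ee^{2\epsilon J}\;\mathbb Ea(D')^2
\le e^{m(e^{2\epsilon}-1)\tau}M_S(A).
$$
Changing measure from $S^m$ to $Q^m$ and using Cauchy–Schwarz once more,
$$
M_S(A)^2\le\{1+\chi^2(S\|Q)\}^mM_Q(A).
$$
Together these give
$$
M_P(A)^4\le\exp\big[m\{2(e^{2\epsilon}-1)\tau+\chi^2(S\|Q)\}\big]M_Q(A).
$$
For $\epsilon\le1$, we have $2(e^{2\epsilon}-1)\le12.8\epsilon$. By (7) and (8), the expression in braces is at most $128d^2(P,Q)$. ∎

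### A.6 Proof of Theorem 3 and its corollaries

**The stationary prior.** We use Doeblin's construction [9]. Let $H(\theta,\cdot)=M_{F_\theta}(\cdot)$. This is a Markov kernel, by joint measurability of the model. Let $\lambda$ be the output law of $M$ on any fixed data set, and put $a=e^{-\epsilon m}$.

Any two data sets differ in at most $m$ records, so $H(\theta,\cdot)\ge a\lambda$ for every $\theta$. We can therefore write $H=a\lambda+(1-a)H'$ for a Markov kernel $H'$. The probability measure
$$
\pi_M=\sum_{j\ge0}a(1-a)^j\lambda(H')^j
$$
satisfies $\pi_MH=a\lambda+(1-a)\pi_MH'=\pi_M$.

**The mass condition.** Apply stationarity, and then Lemma 3 with $P=G$ and $Q=F_\theta$:
$$
\pi_M(B(G,r))=\int M_{F_\theta}(B(G,r))\,\pi_M(d\theta)
\ge\omega^4\int e^{-128m\,d^2(G,\theta)}\pi_M(d\theta).
$$
The right side is positive. Since $n/1280\ge128m$, this proves Part 1. Part 2 follows from (3). ∎

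**Corollary 1.** Lemma 1 and the inequality $\|P-Q\|_1\le2h(P,Q)$ show that Hellinger error at most $\alpha$ implies
$$
d^2\le r^2:=\min\{\alpha^2,2\epsilon\alpha\}.
$$
An $L^1$ error at most $\alpha$ implies the same when $\alpha\ge\epsilon$. Apply (4), followed by $h^2\le d^2/\epsilon$ and $\|\cdot\|_1\le2d+d^2/\epsilon$. ∎

**Corollary 2.** For Part 1, the estimator that runs $M_k$ with probability $w_k$ is $(\epsilon,0)$-DP. Its probability of returning a point in $B(G,r)$ is at least $w_k(M_k)_G(B(G,r))$. Apply Theorem 3 to it.

For Part 2, the triangle inequality gives $B(G,r)\subseteq B(G',r+\eta)$ and $d^2(G',\theta)\ge d^2(G,\theta)/2-\eta^2$. Hence
$$
K_n(G',r+\eta)\le e^{n\eta^2/1280}K_{n/2}(G,r)\le e^{n\eta^2/1280}\omega^{-4}.
$$
The last step is the mass bound above, which does not require $n/2$ to be an integer. Now apply (3). ∎

### A.7 Proof of Theorem 4

**Lower bound.** Suppose an estimator attains accuracy $r$ with $n$ records. Fix $s\ge2r$. Take $N\ge2$ model distributions $P_1,\dots,P_N$ with pairwise distances greater than $s$, all within $4s$ of a model distribution $Q$.

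The events $\{d(P_j,\hat F)\le r\}$ are disjoint. Summing their probabilities under $Q$ and using Lemma 3 gives
$$
1\ge N(0.9)^4e^{-2048ns^2}.
$$
For $N\ge2$, we have $\log\{N(0.9)^4\}\ge\frac13\log N$. Thus $n\ge\log N/(6144s^2)$. Take the supremum over the packings and over $s$.

**Upper bound.** We show that $n\ge24000\Gamma$ records give accuracy $30r$, where $\Gamma=\Gamma(r)<\infty$.

First, distances within the model have a gap. If two model distributions are at distance $t>r$, put $s=\max\{r,t/2\}$. Then $N(s)\ge2$, so $\Gamma\ge(\log2)/t^2$. If $\Gamma=0$, the model therefore has diameter at most $r$ and no data are needed. Otherwise,
$$
t>r\quad\Longrightarrow\quad t\ge0.8/\sqrt\Gamma. \tag{9}
$$

Let $\mathcal N$ be a maximal subset of the model with pairwise distances greater than $r$. A maximal packing is also a cover. Thus the part of the model within $4s$ of any model point is covered by $N(s)$ balls of radius $s$ centred in the model. By induction on $j\ge1$, the number of points of $\mathcal N$ within $4^jr$ of any model point is at most
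$$
\prod_{i=0}^{j-1}N(4^ir)\le\exp\{\Gamma r^2(16^j-1)/15\}.
$$
As $d\le\sqrt2$, the set $\mathcal N$ is finite. Choosing the least $j\ge1$ with $4^jr\ge t$ shows that at most $\exp\{\Gamma(r^2+2t^2)\}$ of its points lie within distance $t$.

Take the uniform prior on $\mathcal N$ and let $G=F_\theta$. Order the distances from $G$ to $\mathcal N$ as $t_1\le t_2\le\cdots$. Then $t_1\le r$ and $\log k\le\Gamma(r^2+2t_k^2)$. Since $n/1280\ge4\Gamma$,
$$
K_n(G,r)\le\sum_ke^{-4\Gamma t_k^2}\le e^{2\Gamma r^2}\sum_kk^{-2}\le2e^{2\Gamma r^2}.
$$

Put $R=\max\{30r,\ 0.8/\sqrt\Gamma\}$. By (9), an error greater than $30r$ is at least $R$. By (2), its probability is at most
$$
2\exp\left\{\frac{nr^2}6-\frac{nR^2}{2560}\right\}
\le2e^{-nR^2/5000}\le2e^{-3.072}<0.1 .
$$
Replacing $r$ by $r/30$ completes the proof. ∎

### A.8 Proof of Theorem 5

**Lower bound.** Fix $j$ and $k\ge2$. Consider the $k-1$ other hypotheses nearest to $F_j$. Each is returned with probability at least $0.9$ under its own distribution. Under $F_j$, returning any of them is an error. Lemma 3 therefore gives
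$$
\gamma\ge(k-1)(0.9)^4e^{-128nd_{j,k}^2}\ge\frac k4e^{-128nd_{j,k}^2}.
$$
Since $k/\gamma\ge20$, we have $\log\{k/(4\gamma)\}\ge\frac12\log(k/\gamma)$. Hence $n\ge\Gamma_\gamma/256$.

**Upper bound.** The finite family is dominated by $\sum_jF_j$. Take $n\ge2560\Gamma_\gamma$, the uniform prior, $G=F_j$ and $r=0$. Then
$$
K_n(F_j,0)=\sum_{k=1}^Ne^{-nd_{j,k}^2/1280}\le1+\sum_{k\ge2}(\gamma/k)^2\le2 .
$$
An incorrect answer is at distance at least $d_{j,2}$. By (2), its probability is at most $2e^{-nd_{j,2}^2/2560}\le\gamma$. Privacy follows from Theorem 1. ∎
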